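# Exact Optimization Hyper-parameter Laws for Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-rate (LR) schedules are increasingly chosen with fitted formulas that predict the final loss from a few schedule features. Such formulas are well understood for quadratic losses. On a non-convex loss, however, the schedule also selects the final basin, and the classical Eyring–Kramers law for basin changes assumes a constant LR. We prove a time-inhomogeneous Eyring–Kramers law for the stochastic differential equation (SDE) of SGD. It gives the final excess loss with relative error $o(1)$, uniformly over schedules with $\int\eta\ge S^{\nu}$ and $\int\eta'^2\le S^{-\nu}$, where $S$ is the horizon and $\nu>0$ is arbitrarily small. Any dimension, any finite number of non-degenerate minima, and state-dependent noise are allowed. For generic landscapes and schedules without sudden late re-warming, the law is linear, with one convergence feature per Hessian eigenvalue and one escape feature per spurious minimum. For isotropic noise, $(\log S)^5$ problem-independent features suffice for all such landscapes, and $\Omega(\log S/\log\log S)$ are necessary.

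## 1 Introduction

A large training run is rarely repeated, so its LR schedule must be selected from a prediction of the final loss. Xie et al. (2024) proposed **Opt-Laws** for this purpose. They regress the logarithm of the loss on convergence features built from $\int\eta$ and escape features built from $\int\eta'^2$. The features are shared by all problems, and only the coefficients are fitted.

Their theory motivates these features without determining the loss. The convergence bounds concern an averaged gradient norm. The escape bounds concern a Gaussian approximation around one minimum, adopted because the Eyring–Kramers law does not cover a varying LR. This leaves the central question open: *is the final loss of a non-convex problem really a linear combination of a few universal schedule features, and if so, which ones?*

The difficulty is the accuracy required. The excess loss is typically a negative power of $S$, and it can be dominated by rare runs that end in a poor basin. Their probability must be computed with small *relative* error, far from equilibrium, after polynomially many basin changes. Our contributions are as follows.

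- **An exact law.** We express the final loss as a sum of convergence and escape features (Theorem 1). For a linear cooldown, this recovers a power of $\int\eta'^2$ and identifies its exponent and constant (Corollary 1).
- **The size of an Opt-Law.** Polylogarithmically many universal features suffice, with an exponent independent of the dimension and the number of minima. No bounded number suffices (Theorem 2).
- **General noise and oscillating schedules.** Whenever $\int\eta'^2$ is polynomially small, short constant-LR runs determine the final basin probabilities to the accuracy needed (Theorem 3). The linear law also extends to state-dependent noise (Theorem 4).

**Roadmap.** Sec. 2 discusses earlier work. Sec. 3 states the law for isotropic noise, and Sec. 4 generalizes it. Sec. 5 presents the two main estimates. Appendix A contains all proofs, and Appendix B describes the limits of the results.

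## 2 Related Work

### 2.1 Schedule-Aware Scaling Laws

Tissue et al. (2024) and Luo et al. (2025) fit loss curves by functionals of the schedule. Derivations are available for least-squares and random-feature models (Li et al., 2026; Bordelon and Mori, 2026; Colomban et al., 2026), and convex upper bounds reproduce many observed effects (Schaipp et al., 2025). These models have no spurious minima. Our convergence features are the familiar ones from the quadratic theory.

### 2.2 Escape Analysis and Annealing

At constant LR, basin changes are described by large deviations (Freidlin and Wentzell, 2012) and, for isotropic noise, by the Eyring–Kramers law (Helffer et al., 2004; Bovier et al., 2005). Shi et al. (2023) apply this picture to SGD.

For a varying temperature, Catoni (1992) and Trouvé (1996) found optimal error exponents for finite chains. Two-level freezing (Huse and Fisher, 1986) and time-dependent rate equations (Talkner and Łuczka, 2004) are standard in physics, and our escape feature solves such an equation. Berglund (2021) obtains sharp mean transition times in slowly oscillating double wells. Ozgul et al. (2026) prove speed-ups from LR decay on block-separable losses.

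The closest result is that of Wang and Zhu (2026). They compute occupation probabilities with relative error $o(1)$ for isotropic noise and possibly singular minima, under logarithmic cooling slow enough to follow the Gibbs measure. We treat a whole class of finite-horizon schedules, under which the basins fall out of equilibrium. To our knowledge, no asymptotically exact loss formula was known in this setting.

### 2.3 Borrowed Tools

Comparison with a constant-temperature diffusion through a time change and a change of drift is also used by Wang and Zhu (2026). Our transition matrix is a Markov state model (Sarich et al., 2010), and ordering hitting probabilities by depth follows Bovier et al. (2005). To control accumulated errors we use a Fourier bound of Chattopadhyay et al. (2018), which is related to the coin problem of Brody and Verbin (2010).

## 3 The Opt-Law with Isotropic Noise

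### 3.1 Setting and Features

We study the SGD model of Xie et al. (2024), with its scale constant absorbed into $\sigma$:

$$dX_t=-\eta(t)\nabla f(X_t)\,dt+\sqrt2\,\eta(t)\,\sigma(X_t)\,dB_t,\qquad 0\le t\le S. \tag{1}$$

Write $\Sigma=\sigma\sigma^\top$.

**Assumption 1 (Landscape).** The function $f\in C^\infty(\mathbb R^N)$ has a bounded Hessian and non-degenerate critical points, and $\langle x,\nabla f(x)\rangle\ge c|x|^2-C$. Its local minima $a_0,\dots,a_n$ have values $f_j$, with $f_0=0<f_j$ for $j\ge1$.

**Assumption 2 (Noise and Initialization).** The map $\sigma:\mathbb R^N\to\mathbb R^{N\times N}$ is smooth, bounded and Lipschitz, and $\Sigma\succeq cI$. The point $X_0$ is independent of $B$. It has a bounded, compactly supported density that gives mass $q_j>0$ to the gradient-flow basin of each $a_j$.

The final excess loss is $\mathcal L(\eta)=\mathbb E f(X_S)$. Fix $\nu\in(0,1)$ and $\Lambda\ge1$. Let $\mathcal K_S$ consist of the absolutely continuous schedules $\eta:[0,S]\to[0,1]$ with

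$$\eta(0)=\eta(S)=0,\qquad \int_0^S\eta\ge S^{\nu},\qquad \int_0^S\eta'^2\le S^{-\nu}.$$

Let $\mathcal K_S^+$ be the subclass with $t\,\eta'(t)\le\Lambda$ almost everywhere. This extra condition permits linear warmup, arbitrary decay, and re-warming over a fixed fraction of the elapsed time.

The convergence features and their combination are

$$\Psi_\mu(\eta)=\int_0^S\eta(t)^2e^{-2\mu\int_t^S\eta}\,dt,\qquad \mathcal C(\eta)=\sum_{k=1}^N\mu_k\,\big(e_k^\top\Sigma(a_0)e_k\big)\,\Psi_{\mu_k}(\eta),$$

where $(\mu_k,e_k)$ are the orthonormal eigenpairs of $\nabla^2f(a_0)$. Given functions $\lambda,\pi$ of the LR and a number $M$, the escape feature is

$$y(\eta;\lambda,\pi,M)=M e^{-\int_0^S\eta\lambda(\eta)}+\int_0^S\eta\,\lambda(\eta)\,\pi(\eta)\,e^{-\int_t^S\eta\lambda(\eta)}\,dt. \tag{2}$$

It describes a mass that starts at $M$ and relaxes towards $\pi(\eta)$ at rate $\eta\lambda(\eta)$.

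### 3.2 The Law

**Assumption 3 (Generic Isotropic Problem).** We have $\Sigma=I$. The critical values of $f$ are distinct, and so are the differences $f(z)-f(a)$ between index-one saddles $z$ and minima $a$. Both unstable branches of each index-one saddle end at minima.

For $j\ge1$, let $z_j$ be the saddle at the top of the lowest route from $a_j$ to a lower minimum. Put $H_j=f(z_j)-f_j$, and number the minima so that $H_1>\dots>H_n$.

Regard each index-one saddle $z$ as an edge of weight $f(z)$ joining the ends of its branches. Let $j^*$ be the root to which $j$ is attached in the minimum spanning forest rooted at $\{0,\dots,j-1\}$. Thus basin $j$ drains into basin $j^*$. Let $M_j$ be the sum of $q_i$ over all $i$ whose sequence $i,i^*,i^{**},\dots$ contains $j$. Finally, set

$$b_j=\frac{|\mu^-(z_j)|}{2\pi}\sqrt{\frac{\det\nabla^2f(a_j)}{|\det\nabla^2f(z_j)|}},\qquad \rho_j=\sqrt{\frac{\det\nabla^2f(a_0)}{\det\nabla^2f(a_j)}},$$

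where $\mu^-(z_j)$ is the negative Hessian eigenvalue at $z_j$.

**Theorem 1 (Exact Opt-Law).** *Suppose Assumptions 1–3 hold. There are constants $\beta_j$, depending only on $f$, such that with*

$$\lambda_j(u)=b_je^{\beta_ju-H_j/u},\qquad \pi_j(u)=\rho_je^{-f_j/u},$$

*we have, uniformly over $\eta\in\mathcal K_S^+$ as $S\to\infty$,*

$$\mathcal L(\eta)=(1+o(1))\Big[\underbrace{\mathcal C(\eta)}_{\text{convergence}}+\underbrace{\sum_{j=1}^n(f_j-f_{j^*})\,y(\eta;\lambda_j,\pi_j,M_j)}_{\text{escape}}\Big]. \tag{3}$$

The constant $\beta_j$ is the first correction to the Eyring–Kramers prefactor. We retain it because the exponents in (2) can be of order $\log S$.

### 3.3 Influence of the Cooldown

**Corollary 1 (Linear Cooldown).** *In Theorem 1, suppose $\eta$ ends with a linear decay of slope $-v$ from a fixed level $h\in(0,1]$. With $\alpha_j=f_j/H_j$,*

$$\mathcal L(\eta)\sim\frac{\sqrt{\pi v}}4\sum_k\mu_k^{-1/2}+\sum_j(f_j-f_{j^*})\,\rho_j\,\Gamma(1+\alpha_j)\left(\frac{v\log^3(1/v)}{b_jH_j^2}\right)^{\alpha_j}.$$

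The cooldown contributes exactly $hv$ to $\int\eta'^2$. Up to logarithms, the loss is therefore a power of the cooldown feature of Xie et al. (2024). The exponent is the smaller of $1/2$ and the least ratio of loss gap to barrier height.

### 3.4 How Many Features Are Needed

Call a sequence of maps $F_S:\mathcal K_S^+\to\mathbb R^{m(S)}$ a *universal Opt-Law* if every problem satisfying Assumptions 1–3, in any dimension, admits coefficient vectors $c_S$ with

$$\sup_{\eta\in\mathcal K_S^+}\left|\frac{c_S^\top F_S(\eta)}{\mathcal L(\eta)}-1\right|\to0.$$

**Theorem 2 (Feature Complexity).** *There is a universal Opt-Law with $m(S)\le(\log S)^5$ for large $S$. Every universal Opt-Law has $m(S)=\Omega(\log S/\log\log S)$.*

## 4 Generalized Law for State-Dependent Noise

### 4.1 Prediction from Constant-LR Runs

In the intrinsic time $\tau=\int_0^t\eta$, the LR becomes a temperature $\varepsilon(\tau)=\eta(t)$, and (1) reads

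$$dX_\tau=-\nabla f(X_\tau)\,d\tau+\sqrt{2\varepsilon(\tau)}\,\sigma(X_\tau)\,dB_\tau,\qquad 0\le\tau\le\tau_S=\int_0^S\eta. \tag{4}$$

From here on, time is intrinsic unless stated otherwise. Let $U_j$ be the closed ball of radius $r$ about $a_j$. The *label* $Z(\tau)$ is the index of the first such ball visited at or after time $\tau$.

Put $T=S^\kappa$. Let $P_{ij}(\varepsilon)$ be the probability that $Z(T)=j$ for a run started at $a_i$ with constant temperature $\varepsilon$.

**Theorem 3 (Time-Inhomogeneous Escape Law).** *Suppose Assumptions 1 and 2 hold. Fix $\kappa>0$ sufficiently small, and then $r>0$ sufficiently small. Define the row vector*

$$p=q\,P(\varepsilon(T))\,P(\varepsilon(2T))\cdots P(\varepsilon(\lfloor\tau_S/T\rfloor T)).$$

*Then, uniformly over $\eta\in\mathcal K_S$,*

$$\mathcal L(\eta)=(1+o(1))\Big[\mathcal C(\eta)+\sum_{j=1}^nf_jp_j\Big].$$

This result needs no reversibility and no absence of ties, and the schedule may oscillate polynomially many times.

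### 4.2 The Generalized Linear Law

Let $V_{ij}$ be the infimum of the action $\frac14\int|\sigma(\varphi)^{-1}(\varphi'+\nabla f(\varphi))|^2$ over paths of any duration from $a_i$ to $a_j$. Let $W_j$ be the least $V$-cost of a spanning tree on $\{0,\dots,n\}$ directed towards $j$, shifted so that $\min_jW_j=0$. For $i\ne j$, define

$$A_{ij}=\min_{i=i_0,\dots,i_k=j}\ \max_l\,(W_{i_l}+V_{i_li_{l+1}}),\qquad H_j=\min_{i:\,W_i<W_j}A_{ji}-W_j.$$

**Assumption 4 (No Ties).** The $W_j$ are distinct and $W_0=0$. The depths are distinct, and are numbered so that $H_1>\dots>H_n$. The chain with rates $e^{-V_{ik}/\varepsilon}$, started at $j\ge1$, enters $\{0,\dots,j-1\}$ at a fixed state $j^*$ with probability tending to one as $\varepsilon\to0$.

Assumption 3 implies Assumption 4, with $W_j=f_j$ and the same $H_j$ and $j^*$ (Sec. A.6). Define $M_j$ as before.

**Theorem 4 (Generalized Opt-Law).** *Suppose Assumptions 1, 2 and 4 hold, and take $\kappa$ and then $r$ sufficiently small. Let $\pi(\varepsilon)$ be the stationary law of $P(\varepsilon)$. Let $T\lambda_j(\varepsilon)$ be the probability that this chain, started at $j$, reaches $\{0,\dots,j-1\}$ before returning to $j$. Then (3) holds with these functions, uniformly over $\mathcal K_S^+$.*

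## 5 SDE Analysis behind the Law

Write $L=\log S$, and call a quantity *negligible* if it is $O(S^{-M})$ for every $M$. The relevant temperatures lie in $\mathcal A=[K_0/(2L),\,2K_1/L]$. Below this range basins do not change, and what happens above it is forgotten during cooling. The constants $K_0$, $K_1$ and $\delta\ll\kappa$ are chosen in Sec. A.1.

**Proposition 1 (One Window).** *Let $\bar\varepsilon\in\mathcal A$, and suppose $|\varepsilon(\tau)-\bar\varepsilon|\le S^{-2\kappa}$ on $[0,3T]$. For $x\in U_i$, $|t-T|\le S^\delta$ and $j\ne i$,*

$$\mathbb P_x(Z(t)=j)=(1+O(S^{-c}))\,P_{ij}(\bar\varepsilon).$$

*Except with negligible probability, the ball defining $Z(t)$ is visited by time $t+S^\delta$. Moreover,*

$$S^{-C\kappa}\le P_{ij}(\bar\varepsilon)\,e^{V_{ij}/\bar\varepsilon}\le S^{C\kappa}, \tag{5}$$

*with $C$ independent of $\kappa$.*

There can be $S^{1-\kappa}$ windows, far more than $S^c$, so these errors cannot simply be multiplied. The next proposition shows that a chain with boundedly many states cannot accumulate them.

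**Proposition 2 (Relative Stability).** *Fix $n$. Consider two sequences of at most $S^{O(1)}$ stochastic matrices on $n+1$ states. Suppose their off-diagonal entries are uniformly $o(1)$ and agree up to factors $1+O(S^{-c})$. Then corresponding entries $p,\tilde p$ of the two products satisfy*

$$|\tilde p-p|\le S^{-c/2}p+\text{negligible}.$$

**Discussion.** The functional $\int\eta'^2$ makes the temperature nearly constant on every window, so the two propositions yield Theorem 3. To obtain a linear law, we change from basin probabilities to hitting probabilities. The condition $t\eta'\le\Lambda$ then prevents any coordinate from falling far below its equilibrium value, and this makes the couplings between coordinates lower-order terms.

## 6 Conclusion

A linear law with convergence and escape features is asymptotically exact for generic non-convex landscapes. The two functionals proposed by Xie et al. (2024) delimit the schedules to which our reduction applies, while the exact features are $\Psi_\mu$ and (2). Natural next steps are degenerate minima, Adam, and the precise power of $\log S$ in Theorem 2.

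## Appendix A. Theory Supplement

### A.1 Preliminaries

Constants may depend on the problem, $\nu$ and $\Lambda$, but not on $S$ or the schedule. In $S^{C\kappa}$ and $S^{C\delta}$, the constant $C$ is also independent of $\kappa,\delta,r$. We assume $n\ge1$. For $n=0$, only the initial and final phases of Sec. A.4 are needed.

**Slow variation.** We have $\int|(\varepsilon^{3/2})'|^2d\tau=\frac94\int\eta'^2dt$ and $|u-v|^{3/2}\le|u^{3/2}-v^{3/2}|$. By Cauchy–Schwarz,

$$|\varepsilon(\tau)-\varepsilon(\tau')|\le2\big(|\tau-\tau'|S^{-\nu}\big)^{1/3}. \tag{6}$$

In particular, $\varepsilon\le2S^{-\nu/6}$ during the first and last $S^{\nu/2}$ units of time.

**Confinement.** If $\varepsilon\le\bar\varepsilon$, the martingale in (4) oscillates by more than $b$ on a given unit interval with conditional probability at most $Ce^{-cb^2/\bar\varepsilon}$. While all these oscillations are at most $b$, comparison with the gradient flow on each unit interval gives

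$$|X_\tau|\le C(e^{-c\tau}|X_0|+1+b),\qquad |X_\tau-a_i|\le e^{-c\tau}|X_0-a_i|+Cb. \tag{7}$$

The second bound requires small $b$ and $|X_0-a_i|\le2r_1$. Here $r_1$ is fixed so that the balls $B(a_i,3r_1)$ are disjoint and $f$ is strongly convex on each.

Consequently, all moments of $X$ are uniformly bounded. At temperatures $O(1/L)$, a process started in a compact set stays in a larger compact set for any given polynomial time, except with probability $S^{-M}$. From $B(a_i,r_1)$,

$$\mathbb P\big(X\text{ leaves }B(a_i,2r_1)\text{ by time }t\big)\le C(1+t)e^{-c_0/\bar\varepsilon}. \tag{8}$$

**Constants.** Let $V_-$ and $V_+$ be the least and greatest $V_{ij}$ with $i\ne j$. Both are positive. Set

$$K_0=\frac{\min(c_0,V_-)}{20},\qquad K_1=\max\Big(2K_0,\frac{4V_+}{\nu}\Big),\qquad \kappa\le\min\Big(\frac\nu{10},\frac{\min(c_0,V_-)}{4K_1}\Big).$$

Next choose $\delta$ small compared with $\kappa$, and finally $r<r_1$. On $\mathcal A$, the probability in (8) is $O(S^{-\kappa})$ for $t\le3T$.

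**Finite chains.** Stationary, hitting and escape probabilities are ratios of sums, over rooted spanning forests, of products of off-diagonal transition probabilities (Freidlin and Wentzell, 2012, Ch. 6, §3). Changing each entry by a factor in $[w^{-1},w]$ therefore changes them by a factor in $[w^{-2n},w^{2n}]$. We call this the *forest formula*.

### A.2 Proof of Proposition 1

We use two standard results from Freidlin and Wentzell (2012, Chs. 5–6). First, the large-deviation bounds with the action of Sec. 4.2 hold on bounded time intervals, uniformly over compact sets of starting points. Second, the probability of staying for time $t$ in a compact set containing no critical point is at most $e^{-c(t-C)/\varepsilon}$ for small $\varepsilon$.

In Steps 1–4 the temperature is a constant $\varepsilon\in\mathcal A$. For $t\le3T$, put $R_{ii}(t)=1$ and

$$R_{ij}(t)=\max_{i=i_0,\dots,i_k=j}\ \prod_l t\,e^{-V_{i_li_{l+1}}/\varepsilon}.$$

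Every factor is below one, so simple paths suffice and $R_{ik}R_{kj}\le R_{ij}$.

**Step 1: a ball is reached quickly.** The union of the basins is open and dense. From every point of a given compact set, there is therefore a path of arbitrarily small action and bounded duration ending well inside some $U_k$. The process follows it with probability at least $S^{-\delta/2}$. By repeated trials and confinement, it reaches a ball within time $S^\delta/2$, except with negligible probability.

**Step 2: upper bound.** We claim that for $x\in U_i$ and $S^\delta\le t\le3T$,

$$\mathbb P_x(\text{hit }U_j\text{ by time }t)\le S^{C\delta}R_{ij}(t). \tag{9}$$

Place $r$-balls around all critical points, and define $V(z,z')$ for these points as in Sec. 4.2. Except with probability $S^{-M}$, every passage between two of the balls lasts at most a constant $C_M$. For small $r$, the probability of moving from the ball at $z$ to the ball at $z'$ within time $C_M+1$ is at most $S^\delta e^{-V(z,z')/\varepsilon}$.

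Erase loops from the sequence of visited balls, and take a union bound over the unit intervals in which the remaining passages begin. The strong Markov property and the triangle inequality for $V$ give

$$\mathbb P_x(\text{hit }U_j\text{ by time }S^\delta)\le S^{C\delta}e^{-V_{ij}/\varepsilon}.$$

Now repeat the loop erasure using only the balls $U_k$. By Step 1, each passage lasts at most $S^\delta/2$, and it has $O(t)$ possible starting intervals. This proves (9). The exceptional probabilities are absorbed because $R_{ij}\ge S^{-C}$.

**Step 3: lower bound.** For $x\in U_i$ and $T/2\le t\le2T$, we claim

$$\mathbb P_x(Z(t)=j)\ge S^{-C\delta}R_{ij}(T). \tag{10}$$

From $U_i$, an attempt of bounded duration reaches $U_k$ with probability at least $S^{-\delta}e^{-V_{ik}/\varepsilon}$. Begin a new attempt at the first return to $U_i$ after the preceding attempt ends. By Step 1 and (8), each of the first $cTS^{-\delta}$ attempts has probability at least $1/2$ of starting before any other ball is hit and finishing by time $T/(4n)$.

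Summing these disjoint possibilities, $U_k$ is reached by that time with probability at least $S^{-C\delta}Te^{-V_{ik}/\varepsilon}$. Concatenate along a maximizing path, and use (8) after reaching $U_j$. This proves (10). Together with (9) and the triangle inequality, it also proves (5).

**Step 4: the starting point is forgotten.** Let $x,x'\in U_i$ and $s,s'\in[S^\delta,5S^\delta]$. Let $\mu,\mu'$ be the laws of the corresponding processes at times $s,s'$. Then

$$\|\mu-\mu'\|_{\rm TV}\le CS^{-\kappa}. \tag{11}$$

To see this, run the longer process until the remaining times agree, and then use the same Brownian motion for both. While they stay in $B(a_i,2r_1)$, their mean squared distance contracts at a fixed rate. By (8), it is thus negligible one unit before the end, outside an event of probability $O(S^{-\kappa})$. The Bismut–Elworthy–Li formula (Elworthy and Li, 1994) bounds the total variation distance between unit-time laws from $w,w'$ by $C|w-w'|/\sqrt\varepsilon$. This gives (11).

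Let $g(w)=\mathbb P_w(Z(T-3S^\delta)=j)$. On compact sets, Step 1 and (9) give

$$g(w)\le S^{C\delta}\sum_k\mathbb P_w(Z(0)=k)\,R_{kj}(T).$$

Integrate against $|\mu-\mu'|$. For $k=i$ use (11). For $k\ne i$ use (9) and $R_{ik}(6S^\delta)\le6S^{\delta-\kappa}R_{ik}(T)$. We obtain

$$|\mu(g)-\mu'(g)|\le S^{C\delta-\kappa}R_{ij}(T).$$

By (10), this proves the proposition at constant temperature, even for $|t-T|\le2S^\delta$.

**Step 5: varying temperature.** Use the clock $\int\varepsilon/\bar\varepsilon\,d\tau$, which shifts times in $[0,3T]$ by less than one. The diffusion coefficient becomes $\sqrt{2\bar\varepsilon}\,\sigma$, and the drift becomes $-(\bar\varepsilon/\varepsilon)\nabla f$.

Stop at radius $L$, which is reached with negligible probability. Up to time $2T$, the Girsanov martingale relative to the constant-temperature process has quadratic variation at most $CS^{-3\kappa}L^5$. Under either law, the log-likelihood ratio therefore exceeds $S^{-\kappa}$ in absolute value with negligible probability. All event probabilities agree up to a factor $1+O(S^{-\kappa})$ and a negligible term. ∎

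### A.3 Proof of Proposition 2

We use the degree-one case of the Fourier bound of Chattopadhyay et al. (2018):

> Suppose $g:\{0,1\}^k\to\{0,1\}$ is computed by reading the bits once, in a fixed order, with at most $w$ memory states and position-dependent updates. For independent uniform bits $\xi_i$,
> $$\sum_i\big|\mathbb E[g\mid\xi_i=1]-\mathbb E[g\mid\xi_i=0]\big|\le(C\log k)^w.$$

Regard $p$ as a function of the off-diagonal entries $P_m(i,j)$, with the diagonal entries adjusted to keep row sums equal to one. Define

$$\mathcal D=\sum_m\sum_{i\ne j}P_m(i,j)\left|\frac{\partial p}{\partial P_m(i,j)}\right|.$$

**Simulation with fair bits.** Fix $b$ with $2^b\ge n+1$. In state $i$ at step $m$, proceed as follows.

1. Read $b$ bits to choose a candidate $j$. If $j=i$ or $j>n$, the chain will stay at $i$.
2. Read $C'L$ bits and compare them with the binary expansion of $2^{b+1}P_m(i,j)$, producing a success with that probability up to rounding.
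3. Read one gate bit for every ordered pair of states. Move to $j$ if the comparison succeeded and the gate of $(i,j)$ equals one.

This uses boundedly many memory states. Fixing a gate bit replaces the corresponding $P_m(i,j)$ by $2P_m(i,j)$ or by zero. Since $p$ is affine in that entry, the gate bits contribute exactly $2\mathcal D$ to the displayed sum.

Both $p$ and its partial derivatives are Lipschitz in each entry with a bounded constant. Rounding thus has an arbitrarily small polynomial effect when $C'$ is large. Hence $\mathcal D\le L^C$.

**Relative error.** Suppose $p\le1/2$. Run $R=\lceil(p+S^{-M})^{-1}\rceil$ independent copies in succession, and accept if any ends in the target state. The memory is still bounded and the length is still polynomial. The same argument gives $R(1-p)^{R-1}\mathcal D\le L^C$, and $(1-p)^{R-1}\ge1/4$. In all cases, therefore,

$$\mathcal D\le L^C(p+S^{-M}).$$

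Interpolate geometrically between the two families of off-diagonal entries. Along the interpolation, $\log(p+S^{-M})$ changes by $O(S^{-c}L^C)$. ∎

### A.4 Proof of Theorem 3

Over the last unit of intrinsic time, $\int\eta^2dt\ge1/S$ by Cauchy–Schwarz. Hence

$$\mathcal C(\eta)\ge c/S. \tag{12}$$

By the moment bounds, events of probability $O(S^{-3})$ contribute $o(1/S)$ to the loss and may be discarded.

**Initial phase.** Let $\Phi$ be the time-one gradient flow. Initially $\varepsilon\le2S^{-\nu/6}$. The moment bounds for stochastic flows and their derivatives (Kunita, 1990), with Sobolev embedding, show that the first $L^2$ unit-time flow maps are within $S^{-\nu/20}$ of $\Phi$ in $C^1$ on any fixed ball, except with negligible probability. Condition on such a noise path.

Outside small balls around the critical points, each step decreases $f$ by a fixed amount. No step increases it by more than $CS^{-\nu/20}$. The orbit therefore makes boundedly many steps outside these balls, and has boundedly many sojourns inside them.

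Near a non-minimal critical point, the flow maps preserve and expand the cone in which the unstable component dominates. Two orbits starting on a line in an unstable direction thus separate exponentially. By Fubini's theorem, the points that remain for $u$ steps have volume at most $Ce^{-cu}$.

The density at time $s$ is at most $Ce^{Cs}$. Outside an event of probability $S^{-4}$, every such sojourn beginning at a time $s$ therefore lasts at most $C(s+L)$. It follows that some $U_j$ is reached by time $O(L)$. Convergence to the gradient flow on bounded intervals shows that its index has law $q+o(1)$. By (8), so does $Z(T)$.

**Hot phases.** If $\varepsilon<K_1/L$ throughout, set $m_0=1$. Otherwise let $(m_0-1)T$ be the first multiple of $T$ after the last time at which $\varepsilon\ge K_1/L$. By (7), $X_{m_0T}$ lies in a compact set except with probability $S^{-4}$. Steps 1 and 5 of Sec. A.2 then show that a ball is reached within time $S^\delta$.

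In this second case, (6) keeps the temperature above $K_1/(2L)$ for the next $S^{3\nu/4}$ units. There, (10) gives $P_{i0}\ge TS^{-\nu/2-C\delta}$ for every $i$. The product of these matrices forgets its initial law up to a negligible error. In both cases, we may therefore start the comparison at window $m_0$ with the law $q$.

**Remaining windows.** Call window $m\ge m_0$ *frozen* if $\varepsilon(mT)<K_0/L$, and *active* otherwise.

In a frozen window, (8) shows that the process stays in its convex neighbourhood except with probability $O(S^{-9})$. While there, (7) gives it probability at least $1/2$ of visiting $U_i$ in each stretch of a suitable bounded length. The next label is thus unchanged and is attained within time $S^\delta$. Likewise $P(\varepsilon(mT))=I+O(S^{-9})$. We replace both transitions by the identity.

In an active window, apply Proposition 1 at the stopping time that defines $Z(mT)$; its hypothesis follows from (6). Average over the conditional position and time given the label. Apart from the discarded events, the law of the labels then evolves by a stochastic matrix whose off-diagonal entries are $(1+O(S^{-c}))P_{ij}(\varepsilon(mT))$.

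Proposition 2 shows that the label at time $(\lfloor\tau_S/T\rfloor-2)T$ equals $j$ with probability

$$(1+o(1))\,p_j+O(S^{-3}). \tag{13}$$

**Final phase.** Condition on the stopping time and position defining this label, and put $\xi=X-a_j$. By (7), $|\xi|\le CS^{-\nu/20}$ during the last $L^2$ units, except with negligible probability. For $j\ge1$, the conditional loss is $f_j+o(1)$.

For $j=0$, write $\mathsf H=\nabla^2f(a_0)$ and $Q=\mathbb E\,\xi\xi^\top$. Up to negligible terms, Itô's formula gives

$$Q'=-\mathsf HQ-Q\mathsf H+2\varepsilon\Sigma(a_0)+O(S^{-\nu/20})(\operatorname{Tr}Q+\varepsilon).$$

Let $\mu_1$ be the least eigenvalue of $\mathsf H$. Gronwall's inequality and (12) give $e^{-2\mu_1(\tau_S-\tau)}\operatorname{Tr}Q(\tau)\le C\,\mathcal C(\eta)$ on this interval. In Duhamel's formula, the error term therefore contributes $O(L^2S^{-\nu/20})\,\mathcal C(\eta)$, and earlier times contribute negligibly. The conditional loss is $(1+o(1))\,\mathcal C(\eta)$.

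Finally, $\mathcal C(\eta)=o(1)$, so $(1-p_0)\,\mathcal C(\eta)=o(\sum_jf_jp_j)$. Combining this with (13) proves the theorem. ∎

### A.5 Proof of Theorem 4

Write $\lesssim$ and $\approx$ for relations that hold up to a factor $S^{C\kappa}$. Put $\ell_j=T\lambda_j$, so that $\ell_j=O(S^{-\kappa})$ on $\mathcal A$.

**Lemma 1 (Insensitivity of the Escape Feature).** *Let $M$ and $\pi$ be bounded. Suppose $\lambda=O(S^{-4})$ below $2K_0/L$, and $\lambda\ge S^{-2\nu/3}$ on $[K_1/(2L),K_1/L]$. Each of the following changes (2) by at most a factor $1+o(1)$ and an additive $O(S^{-2})$:*

- *restarting from $M$ at time $m_0T$;*
- *deleting the frozen windows;*
- *multiplying $\lambda$ by $1+o(1/L)$, and $\pi,M$ by $1+o(1)$, on the active windows.*

*Proof.* If there is a hot phase, the integral of $\lambda$ after $m_0T$ is at least $S^{\nu/12}$, so the earlier part is negligible. The frozen windows have total hazard $\int\lambda\,d\tau=O(S^{-3})$. Terms with remaining hazard above $3L$ contribute $O(S^{-2})$ before and after the last modification. In all other terms, the exponent changes by $o(1)$. ∎

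**Step 1: rough estimates.** By (5) and the forest formula, $\pi_j\approx e^{-W_j/\varepsilon}$. Let

$$c_{ij}=\pi_i\,\mathbb P_i(\text{hit }j\text{ before returning to }i).$$

Its reciprocal is the commute time between $i$ and $j$, which is symmetric and satisfies the triangle inequality. Since $c_{ij}\ge\pi_iP_{ij}$, we get $c_{ij}\gtrsim e^{-A_{ij}/\varepsilon}$.

Conversely, $c_{ij}$ is at most the stationary flux out of any set containing $i$ but not $j$. Take the states reachable from $i$ along edges with $W_k+V_{kl}<A_{ij}$. This gives

$$c_{ij}\approx e^{-A_{ij}/\varepsilon}.$$

Applying the same argument to the exact rates $e^{-V_{ij}/\varepsilon}$ shows that $A$ is symmetric. By definition, $A_{ij}\le\max(A_{ik},A_{kj})$.

Put $\bar A_j=W_j+H_j$. We claim that $\bar A_j=\min_{i<j}A_{ij}$. If $A_{ij}<\bar A_j$, then $W_i>W_j$ and $H_i<H_j$, so $i>j$. On the other hand, the state with least $W$ among those with $A_{ij}\le\bar A_j$ is either $0$ or deeper than $j$. The claim follows, and it gives $\ell_j\approx e^{-H_j/\varepsilon}$. Since $V_-\le H_j\le V_+$, Lemma 1 applies for small $\kappa$.

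For distinct $i,j\ge1$, define $d_{ij}=(A_{ij}-\bar A_i)_+$, and put $d_{ii}=0$. Then

$$d_{ij}\le d_{ik}+d_{kj}\qquad(i\le k), \tag{14}$$

$$W_i+d_{ij}>W_j\quad(i>j),\qquad\quad A_{ij}-W_i-H_j>d_{ij}\quad(i<j). \tag{15}$$

For (14) with distinct indices, use $A_{kj}\le\bar A_k+d_{kj}\le A_{ik}+d_{kj}$. In the first part of (15), either $A_{ij}\ge\bar A_j$ and the margin is at least $H_j-H_i$, or $W_i>W_j$. In the second part, either $A_{ij}\ge\bar A_i$ and the margin is $H_i-H_j$, or it is at least $W_j-W_i>0$.

**Step 2: coordinates.** For the chain $P(\varepsilon)$, define the following probabilities.

- $h_{ij}$: starting at $i$, the chain visits $j$ before $\{0,\dots,j-1\}$, counting time zero.
- $G_{lj}$, for $j<l$: starting at $l$, the chain enters $\{0,\dots,l-1\}$ at $j$. Other entries of $G$ are zero.
- $J_{ij}$, for $i<j$: starting at $i$, its first visit to $\{0,\dots,j\}$ at a positive time is at $j$.

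The successive record minima of the index form a chain with matrix $G$, and $h_{ij}$ is the probability that $j$ is a record. Hence $h=(I-G)^{-1}$. For a law $p$, put $x=ph$. Then

$$0\le p_j=x_j-\sum_{l>j}x_lG_{lj}\le x_j.$$

The $j$-th column of $(P-I)h$ equals $J_{ij}$ for $i<j$, equals $-\ell_j$ at $i=j$, and vanishes for $i>j$. Stationarity gives $\ell_j\pi_j=\sum_{i<j}\pi_iJ_{ij}$. One step of the chain therefore changes $x_j$ by

$$-\ell_j(x_j-\pi_j)+\ell_j\sum_{l>j}x_lG_{lj}+\sum_{i<j}(p_i-\pi_i)J_{ij}. \tag{16}$$

If the temperature changes while $p$ is fixed, the coordinates change by

$$x\,(G^{\rm new}-G^{\rm old})\,h^{\rm new}. \tag{17}$$

We have $\pi_l\ell_lG_{lj}\le c_{lj}$ and $\pi_iJ_{ij}\le c_{ij}$. Together with (15) and Assumption 4, these give a constant $g>0$ such that

$$G_{lj}\lesssim e^{-d_{lj}/\varepsilon},\quad |G_{lj}-\mathbf 1_{j=l^*}|\lesssim e^{-g/\varepsilon},\quad J_{ij}\lesssim\ell_je^{-(d_{ij}+g)/\varepsilon},\quad J_{0j}\lesssim\ell_j\pi_j. \tag{18}$$

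Bounds involving $d$ are for positive indices. The second bound is exponential because, by the forest formula, a hitting probability for the rates $e^{-V/\varepsilon}$ that tends to zero does so exponentially.

Decrease $g$ below every positive $W_j$ and every gap between depths. Decreasing it further, choose $\theta\in(0,1)$ with $W_i+(1-\theta)d_{ij}\ge W_j+g$ for $i>j$. Set $\gamma=\theta g/(2(n+1)K_1)$, so that

$$e^{-\theta g/\varepsilon}\le S^{-(n+1)\gamma}\qquad\text{on }\mathcal A. \tag{19}$$

These constants do not depend on $\kappa$, and we take $\kappa$ small compared with $\gamma$.

**Step 3: an envelope.** The condition $t\eta'\le\Lambda$ bounds the total variation of $\eta$ by $CL$. Delete the frozen windows and renumber the rest from zero. Round their temperatures by keeping each value until the true temperature differs from it by more than $S^{-2\kappa}/2$.

The rounded sequence $\varepsilon_m$ changes at most $CLS^{2\kappa}$ times. Propositions 1 and 2 allow this replacement in Theorem 3. The forest formula and Lemma 1 allow it in (2).

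Let $x(m)$ be the coordinates of the resulting law at step $m$. Define

$$y_j(0)=x_j(0)=M_j+o(1),\qquad y_j(m+1)=y_j(m)-\ell_j(\varepsilon_m)\big(y_j(m)-\pi_j(\varepsilon_m)\big).$$

This recursion is (2) with rate $-\log(1-\ell_j)/T$, so Lemma 1 identifies its final value with the escape feature. If no active window remains, the theorem follows directly from $\sum_jf_jq_j=\sum_j(f_j-f_{j^*})M_j$.

Put

$$D_i(s,m)=\prod_{u=s}^{m-1}\big(1-(1-1/L)\,\ell_i(\varepsilon_u)\big),$$

$$Y_j(m)=S^{-\gamma j}D_1(0,m)+\max_{1\le i\le j}\ \max_{s\le m}\ S^{-\gamma(j-i)}e^{-(W_i+(1-\theta)d_{ij})/\varepsilon_s}D_i(s,m).$$

This envelope has two properties:

$$Y_j(s)D_j(s,m)\le Y_j(m),\qquad Y_k(m)\,e^{-(1-\theta)d_{kj}/\varepsilon_m}\le S^{\gamma(j-k)}Y_j(m). \tag{20}$$

The first holds because $\ell_1\le\dots\le\ell_n$. For the second, the term containing $D_1(0,m)$ is immediate, so consider a term $(i,s)$ of the maximum. If $\varepsilon_s<\varepsilon_m$, replacing $s$ by $m$ increases it. We may thus assume $\varepsilon_s\ge\varepsilon_m$ and apply (14). If $i\le j$, we obtain a term of $Y_j$ with the required factor. If $i>j$, use $W_i+(1-\theta)d_{ij}\ge W_j+g$, the bound $D_i\le D_j$, and (19).

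We also have

$$\sum_{s<m}\ell_j(\varepsilon_s)\,Y_j(s)\prod_{s<u<m}(1-\ell_j(\varepsilon_u))\le2L\,Y_j(m). \tag{21}$$

Indeed, $1-\ell\le(1-(1-1/L)\ell)(1-\ell/L)$. The first factors are absorbed by (20), and the remaining sum telescopes.

**Step 4: decoupling.** We prove by induction that

$$|x_j(m)-y_j(m)|\le S^{-\gamma/2}Y_j(m). \tag{22}$$

By (21) and the induction hypothesis, $x_k+\pi_k\lesssim Y_k+D_k$, where $D_k$ abbreviates $D_k(0,m)$. We bound the errors in (16) and (17) using (18)–(20).

- *Shallower states $l>j$.* We have $\ell_jx_lG_{lj}\lesssim S^{-\gamma}\ell_jY_j+\ell_jD_l$. Since $\ell_j\lesssim e^{-g/\varepsilon}\ell_l$, the last term is $\lesssim S^{-\gamma}Y_j\,\ell_lD_l/D_1$.
- *Deeper states $1\le i<j$.* Here $(p_i+\pi_i)J_{ij}\lesssim S^{-\gamma}\ell_jY_j$.
- *State $0$.* We have $|p_0-\pi_0|\lesssim S^{-(n+1)\gamma}+D_1$ and $\pi_j\lesssim\min(Y_j,S^{-(n+1)\gamma})$. This term is also $\lesssim S^{-\gamma}\ell_jY_j$.
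- *A temperature change.* Interpolating the first two bounds of (18) gives $|\Delta G_{lk}|\lesssim e^{-(\theta g+(1-\theta)d_{lk})/\varepsilon}$. Expand $h^{\rm new}$ as a finite sum of products of entries of $G^{\rm new}$, and apply (20) along each product. The change in $x_j$ is $\lesssim S^{-\gamma}Y_j$.

The total error at step $m$ is thus $\lesssim S^{-\gamma}Y_j(m)(\ell_j(\varepsilon_m)+w_m)$, where

$$w_m=\mathbf 1_{\varepsilon_{m+1}\ne\varepsilon_m}+\sum_{l\ge2}\ell_l(\varepsilon_m)\frac{D_l(0,m)}{D_1(0,m)}.$$

At each step, $D_l/D_1$ is multiplied by at most $1-\ell_l/2$. Hence $\sum_mw_m\le CLS^{2\kappa}$.

Variation of constants, (20) and (21) now give $|x_j-y_j|\lesssim S^{-\gamma}Y_j$ at the next step. The implied factor does not depend on the step, so (22) follows for small $\kappa$.

**Step 5: comparison with the loss.** We claim that the continuous solution of (2), restarted at $m_0T$, satisfies

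$$y_i(t)\gtrsim e^{-W_i/\eta(t)} \tag{23}$$

at every original time $t$ in an active window. Put $\varepsilon=\eta(t)$, and run a Poisson clock of intensity $\eta\lambda_i(\eta)$ backwards from $t$. Then $y_i(t)$ is the mean of $\pi_i(\eta)$ at the first ring, with value $M_i$ if there is no ring.

Call a time *good* if $\eta\ge\varepsilon-2\Lambda/L^2$ there. A ring at a good time, or no ring, gives a value $\gtrsim e^{-W_i/\varepsilon}$. Because $t\eta'\le\Lambda$, the whole interval $[(1-L^{-2})t,t]$ is good. If this interval reaches the restart time, (23) follows.

Otherwise its hazard $\mathsf h$ satisfies $\mathsf h\gtrsim t\,e^{-H_i/\varepsilon}$. All bad times are colder than $\varepsilon$, so their total hazard is at most $S^{C\kappa}\mathsf h+o(1)$. The probability of a good ring or no ring is therefore at least

$$\max\big(1-e^{-\mathsf h},\ e^{-S^{C\kappa}\mathsf h-o(1)}\big)\gtrsim1.$$

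This proves (23).

By considering separately whether $\sum_u\ell_i(\varepsilon_u)$ exceeds $3L$, we have $D_i(s,m)\le C\prod_{u=s}^{m-1}(1-\ell_i(\varepsilon_u))+S^{-2}$. With (23) and $M_1>0$, this gives $Y_j\lesssim\sum_iy_i+S^{-2}$ at the final step. Hence (22) yields $x_j=y_j+o(\sum_iy_i+S^{-2})$. Finally, by (18),

$$\sum_jf_jp_j=\sum_{l\ge1}x_l\Big(f_l-\sum_{j<l}G_{lj}f_j\Big)=\sum_{l\ge1}(f_l-f_{l^*})\,x_l+o\Big(\sum_{l\ge1}x_l\Big).$$

Since $\sum_{l\ge1}x_l\le n(1-p_0)\le C\sum_jf_jp_j$, all errors are $o(\mathcal L)$ by Theorem 3 and (12). ∎

### A.6 Proof of Theorem 1

**Verification of Assumption 4.** For $\Sigma=I$, the identity

$$|\varphi'+\nabla f|^2=|\varphi'-\nabla f|^2+4(f\circ\varphi)' \tag{24}$$

shows that $f_i+V_{ik}$ is symmetric. Thus $W_i=f_i$. It also shows that $f_i+V_{ik}$ is at least the minimax height of paths between $a_i$ and $a_k$, and at most $f(z)$ if a saddle edge $z$ joins them. By Morse theory, components of sublevel sets merge only through saddle edges. Hence $A_{ik}$ is exactly the minimax height.

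Suppose $f_i+V_{ik}=A_{ik}=f(z)$. Minimizing paths must approach $z$, since otherwise the time-one gradient flow would push them strictly below $f(z)$. Split each path at its point nearest to $z$, and reverse the first half. By (24), both halves solve the gradient flow with a forcing that tends to zero in $L^2$.

Shift time to their exit from a small ball around $z$. Along a subsequence, each half converges locally uniformly to an unstable branch. It then enters a convex neighbourhood of the minimum at the end of that branch and stays there. So $a_i,a_k$ are the ends of $z$.

A minimum rooted forest for the weights $f_i+V_{ik}$ uses only edges of weight $A_{ik}$, because any heavier edge can be exchanged for a lighter one. These are saddle edges with distinct weights, so the forest is unique. The forest formula gives Assumption 4 with the stated $j^*$.

**Stationary probabilities.** Fix a constant $\varepsilon\in\mathcal A$ and start (4) from its Gibbs law. By Proposition 1 and the forest formula, the label equals $j$ with probability $(1+O(S^{-c}))\pi_j$. Given this label, (7) and (8) place the process in $U_j$ one window later with probability $1-O(S^{-c})$. Thus $\pi_j$ is the Gibbs mass of $U_j$ up to a factor $1+O(S^{-c})$. Laplace's method gives

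$$\pi_j=(1+O(1/L))\,\rho_je^{-f_j/\varepsilon}.$$

**Rates.** We use the following theorem of Helffer et al. (2004), translated from the Witten Laplacian to our generator.

> Under Assumptions 1 and 3, for small $\varepsilon$, the spectrum of $\nabla f\cdot\nabla-\varepsilon\Delta$ on $L^2(e^{-f/\varepsilon}dx)$ below $c\sqrt\varepsilon$ consists of $0$ and $n$ eigenvalues
> $$\hat\lambda_j=b_j\big(1+\beta_j\varepsilon+O(\varepsilon^2)\big)e^{-H_j/\varepsilon}.$$

Start the chain $P(\varepsilon)$ at $j$. By (18), $J_{ik}=O(S^{-c}\ell_k)$. Descending induction in (16) gives $x_k=O(S^{-c})$ at all times for $k>j$. The equation for $x_j$ then gives

$$(P^m)_{jj}=e^{-m\ell_j}+O(S^{-c}).$$

By Propositions 1 and 2, the same expression approximates $\mathbb P(X_{mT}\in U_j\mid X_0\in U_j)$ for the stationary diffusion, when $m\le S^C$. By the spectral theorem, this probability is a mixture of exponentials in time.

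Take $m=s\lceil1/\ell_j\rceil$ for $s=1,2,3$. The depths are distinct, so all spectral values other than $\hat\lambda_j$ contribute a constant or zero, up to $O(S^{-c})$. For some weights $\omega,\omega'\in[0,1]$,

$$\omega'+\omega e^{-s\hat\lambda_j/\lambda_j}=e^{-s}+O(S^{-c}).$$

The ratio of successive differences gives $\lambda_j=(1+O(S^{-c}))\hat\lambda_j$. Thus on $\mathcal A$,

$$\lambda_j=(1+O(L^{-2}))\,b_je^{\beta_j\varepsilon-H_j/\varepsilon}.$$

Theorem 4 and Lemma 1 complete the proof. ∎

### A.7 Proof of Corollary 1

We have $h/S\le v\le S^{-\nu}/h$, so contributions from before the cooldown are negligible. Therefore

$$\Psi_\mu\sim\int_0^\infty v^2s^2e^{-\mu vs^2}\,ds=\frac{\sqrt{\pi v}}{4\mu^{3/2}}.$$

The hazard remaining when the LR equals $u$ is

$$R(u)=\frac1v\int_0^uw\lambda_j(w)\,dw=(1+O(u))\,\frac{b_ju^3e^{-H_j/u}}{H_jv}.$$

Up to a negligible term, the escape feature is $\int_0^{L^2}\pi_j(R^{-1}(\xi))e^{-\xi}d\xi$. For $1/L\le\xi\le L^2$, we have $R^{-1}(\xi)\sim H_j/\log(1/v)$ uniformly, and hence

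$$\pi_j(R^{-1}(\xi))\sim\rho_j\left(\frac{\xi v\log^3(1/v)}{b_jH_j^2}\right)^{\alpha_j}.$$

The range $\xi<1/L$ is of lower order by monotonicity. Integration gives the Gamma factor. ∎

### A.8 Proof of Theorem 2

**Upper bound.** Use the features $\Psi_\mu$ and the two summands of (2), with $M=1$, $\lambda(u)=be^{\beta u-H/u}$ and $\pi(u)=e^{-g/u}$. Put $\omega=L^{1/10}$. Let $\mu,b,H,g$ range over $[1/\omega,\omega]$ and $\beta$ over $[-\omega,\omega]$, on the following grids.

| Parameter | $\log\mu,\ \log b,\ g$ | $\beta$ | $H$ |
|---|---|---|---|
| Spacing | $1/(\omega L)$ | $1/\omega$ | $1/(\omega L^2)$ |

There are $O(L^4\omega^7\log\omega)$ features, which is at most $L^5$ for large $S$. The ranges eventually contain the parameters of any fixed problem.

On $\mathcal A$, rounding to the grid changes $\lambda$ by a factor $1+o(1/L)$ and $\pi$ by a factor $1+o(1)$, so Lemma 1 applies. Truncating its exponent at $3L$ gives the same conclusion for $\Psi_\mu$. Theorem 1 and (12) prove the upper bound.

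**Lower bound.** Take a one-dimensional double well $f$ satisfying the assumptions, with depth $H$, and consider the problems $sf$ for $s\in[1,2]$. For $u\in[1,2]$, let $\eta^u$ have a linear warmup, a plateau at $uH/L$, and a linear cooldown, each lasting $S/3$ steps. It belongs to $\mathcal K_S^+$ for large $S$.

For the problem $sf$, its total hazard is of order $S^{1-s/u}/L$. Put $\Delta=8\log L/L$. Uniformly in $s$ and $u$, the bracket in (3) is

- at most $C$ in all cases;
- at least $c$ when $s=u$, since the initial mass does not drain;
- at most $S^{-c}$ when $s\le u-\Delta$, since the hazard is then at least $cL^3$.

Let $E_{S_0}$ be the set of $s$ for which both Theorem 1 and the given universal law have relative error at most $1/2$ for all $S\ge S_0$. These sets, for integer $S_0$, cover $[1,2]$, so one has positive outer measure. It contains $k\ge c/\Delta$ points $s_1<\dots<s_k$ separated by at least $\Delta$.

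Form the $k\times k$ matrix of predicted losses for the problems $s_if$ and schedules $\eta^{s_j}$. Its entries are bounded, its diagonal is bounded below, and its entries above the diagonal are $O(S^{-c})$.

Its lower-triangular part has an inverse of norm at most $C^k=S^{o(1)}$, because $k\le1+1/\Delta$. The full matrix is therefore invertible for large $S$. Its rank is at most $m(S)$, so $m(S)\ge cL/\log L$. ∎

## Appendix B. Limitations and Scope

The results concern the SDE (1), and we make no claim about discrete SGD or Adam. The problem is fixed as $S\to\infty$. Although the features are independent of the dimension, the horizon at which the law becomes accurate may depend on it.

Critical points and noise must be non-degenerate, which excludes the manifolds of minima of overparameterized networks. Instantaneous LR jumps and non-zero final rates are not covered. For state-dependent noise, the rates are expressed through constant-LR runs rather than in closed form, and the polylogarithmic feature count is proved only for isotropic noise. Theorem 2 concerns laws linear in the excess loss, whereas Xie et al. (2024) fit the logarithm of the total loss.
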